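# How Much Error Compounding Can Returning to Demonstrations Remove? A Trichotomy for Offline Imitation of Optimal Deterministic Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Diverse demonstrations can teach an offline imitator to get back to the states its expert visited. Yue et al. (2024) showed that, in finite deterministic MDPs, this can make the imitation gap independent of the horizon $H$. We determine what it achieves under stochastic dynamics and function approximation. We consider $n$ demonstrations of an optimal deterministic expert from a policy class with finitely many actions, and an agent that can return to the resultant state of any chosen expert step in $K$ expected steps. For every class and every sufficiently large fixed $n$, the minimax gap is $O(1)$, $\Theta(\sqrt H)$ or $\Theta(H)$. It is bounded exactly when the star number of the class is finite, and linear exactly when its VC (graph) dimension is infinite. For linear threshold policies in dimension $d\ge3$ and $n\ge82d$, it is $\Theta(\min\{Hd/n,\sqrt{KHd/n}\})$. The square-root rate is attained by bagged behavior cloning with periodic returns to a held-out demonstration. The lower bounds hold even when the dynamics are known. We also show that, when the star number is infinite, returning to the expert's state *distribution* instead of its *demonstrations* can leave the gap nearly linear in $H$.

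## 1. Introduction

Offline Imitation Learning (IL) seeks a good policy from recorded behavior, without rewards or interaction. Its main obstacle is error compounding: one wrong action can cost the rest of the episode. Even for a stationary expert from a finite class $\Pi$, the worst-case gap of Behavior Cloning (BC) is of order $H\log|\Pi|/n$ (Foster et al., 2024). Longer tasks therefore need more expert trajectories, which are usually scarce. Non-expert data is often plentiful.

Yue et al. (2024) proposed to use such data to learn how to get back. They select behaviors whose *resultant states* lie in the expert data. They justify this in finite deterministic MDPs, where enough one-step returns give a gap that does not depend on $H$. Their algorithm, however, uses neural policies, which act in many states that no demonstration contains. This raises a basic question: *how much error compounding does returning remove when the policy has to generalize?*

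In this paper, we answer the question for every policy class with finitely many actions. We assume that the expert is deterministic, optimal and in the class. We also assume that the agent may keep memory and can return to the resultant state of any chosen expert step in $K$ expected steps. We make no mixing or smoothness assumption.

The answer depends on whether the agent can notice that it might be wrong. If it can, it returns only when in doubt, and the horizon disappears. If it cannot, it has to return on a schedule, and balancing the returns against unnoticed mistakes gives $\sqrt H$. Under the assumptions above, our contributions are as follows:

- We prove a trichotomy. For each class and each large enough fixed $n$, the minimax gap is bounded, of order $\sqrt H$, or of order $H$. The star number and the VC dimension decide which.
- We obtain rates that are tight up to universal constants for linear policies and, at long horizons, for every class with finite star number at least three. Here too $n$ must exceed a constant multiple of the relevant dimension. The algorithms need no reward model and no model of the dynamics beyond the return routine, while the lower bounds allow exact knowledge of the dynamics.
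- We show that the target of the return matters. For every class with infinite star number, drawing fresh states from the expert's true distribution can leave a gap of order $H/(n\log H)$.

## 2. Related Work

The compounding of BC errors was quantified by Ross & Bagnell (2010), and Ross et al. (2011) reduce it by querying the expert. Rajaraman et al. (2020; 2021) establish tabular minimax bounds with unknown and known dynamics. Foster et al. (2024) prove the rate $H\log|\Pi|/n$ for finite classes. Chang et al. (2021) and Park & Yang (2022) fit a model to non-expert data and match the expert's distribution in it. For rewards in $[0,1]$, all these bounds are at least linear in the horizon.

Returning to the demonstrations has been studied more directly. Luo et al. (2020) prove self-correction for deterministic, Lipschitz, locally correctable dynamics, assuming that the cloned policy is accurate on the whole expert support. Cideron et al. (2023) plan returns in a learned model. The closest work is Yue et al. (2024), whose theorem is tabular and deterministic. To our knowledge, neither the square-root rate nor a characterization of the classes that admit a horizon-free gap was known.

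We borrow several tools. The star number is due to Hanneke & Yang (2015). Abstaining where consistent hypotheses disagree is standard in selective classification (El-Yaniv & Wiener, 2010), and disagreement is used in IL by Brantley et al. (2020) and Goel et al. (2026). Length-independent prediction of whole sequences with VC classes was established by Hanneke et al. (2026) and made optimal by Li (2026). Our Lemma A.4 is a version of the leave-one-out bounds for bagging of Montasser (2026) and Altabaa et al. (2026). By themselves, such prediction bounds give a gap of order $Hd/n$. Our finite-class bound uses the halving argument (Littlestone, 1988), and the choice of return period mirrors Young's (1974) rule for checkpointing computations.

## 3. Background and Challenge

**Episodic Markov decision process.** An MDP $\langle\mathcal S,\mathcal A,T,R,H,\mu\rangle$ has countable state and action sets, a stationary transition kernel $T$, rewards $R(s,a)\in[0,1]$, horizon $H$ and initial distribution $\mu$. Policies may be randomized and history-dependent. We write $V^\pi$ for the expected total reward of $\pi$.

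**Offline imitation learning.** Fix a feature space $\mathcal Z$, a finite action set $\mathcal A_0$ and a nonempty class $\Pi$ of maps $\mathcal Z\to\mathcal A_0$. An MDP with $\mathcal A\supseteq\mathcal A_0$ comes with a known feature map $\phi:\mathcal S\to\mathcal Z$, and we abbreviate $\pi(\phi(s))$ to $\pi(s)$. The expert $\pi_e\in\Pi$ maximizes $V^\pi$ over all policies. The learner receives $n$ independent expert trajectories $\mathcal D_e=\{\tau_i\}_{i=1}^n$ and never observes rewards.

**Return routines.** We describe what diverse data teaches as follows.

**Definition 3.1.** A *$K$-return routine* takes a state-action pair $(s,a)$ that the expert can visit. Started in any state, it acts for at most $K$ steps in expectation and stops in a state distributed as $T(\cdot|s,a)$.

For example, if every expert state can be reached from anywhere in $K-1$ expected steps, the routine walks to $s$ and plays $a$. Throughout, $K\ge2$.

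**Minimax gap.** An instance consists of an MDP, a feature map, an expert and a $K$-return routine. Define

$$\mathrm{Gap}(\Pi,n,H,K)\doteq\inf_{\text{learners}}\ \sup_{\text{instances}}\ \big(V^{\pi_e}-\mathbb E[V^{\hat\pi}]\big),$$

where the learner is given $\mathcal D_e$, the routine, and also $T$ and $\mu$. Our lower bounds therefore apply to any amount of diverse data, as long as its collection does not depend on which member of $\Pi$ is the expert. Our upper bounds do not use $T$ or $\mu$.

**Complexity measures.** The *graph dimension* $d$ is the largest $m$ for which there are pairs $(z_i,y_i)_{i\le m}$ such that every subset of $[m]$ equals $\{i:\pi(z_i)\ne y_i\}$ for some $\pi\in\Pi$. With two actions it is the VC dimension.

The *star number* $\mathfrak s$ is the largest $m$ for which there are $z_1,\dots,z_m$ and $\pi_0,\dots,\pi_m\in\Pi$ such that, for $i,j\in[m]$, $\pi_j(z_i)\neq\pi_0(z_i)$ exactly when $i=j$.

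Always $d\le\mathfrak s$. Thresholds on the line have $\mathfrak s=2$, while intervals have $d=2$ and $\mathfrak s=\infty$.

**Challenge.** A tabular agent knows when it has left the data. An agent that generalizes may meet new states at every step, and it cannot afford to return from all of them. It may also err without any sign of having done so. Finally, under stochastic dynamics, a return does not replay the demonstration. It starts a new random continuation, from a point that was itself chosen using the data.

## 4. Offline Imitation Learning with Returns to Demonstrations

We first state the classification. We then give the algorithms behind it and show how the routine can be learned.

### 4.1 Classification of Policy Classes

**Theorem 4.1 (Trichotomy).** *In the setting of Section 3, every class $\Pi$ falls into exactly one of the following cases.*

1. *$\mathfrak s<\infty$. For $n\ge2\mathfrak s$ and all $H$, $\mathrm{Gap}\le10K\mathfrak s/n$. If also $\mathfrak s\ge3$ and $H\ge K\mathfrak s$, then $\mathrm{Gap}\ge K\mathfrak s/(288n)$.*
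2. *$\mathfrak s=\infty$ and $d<\infty$. For $n\ge82d$ and $H\ge Kn$,*
$$\frac1{192}\sqrt{\frac{KH}{n}}\ \le\ \mathrm{Gap}\ \le\ 38\sqrt{\frac{KHd}{n}}.$$
3. *$d=\infty$. For all $n$ and $H$, $H/192\le\mathrm{Gap}\le H$.*

**Corollary 4.2.** *For the linear policies $z\mapsto\mathbf 1\{\langle w,z\rangle>0\}$ on $\mathbb R^d$, with $d\ge3$ and $n\ge82d$,*

$$\mathrm{Gap}=\Theta\Big(\min\Big\{\frac{Hd}{n},\sqrt{\frac{KHd}{n}}\Big\}\Big)$$

*for all $H$ and $K$, with universal constants.*

*Sketch of proof.* Both statements combine Theorems 4.4 and 5.1 below. See Appendix A.5. ∎

**Remark 4.3.** For long horizons, the rate in Corollary 4.2 is the geometric mean of the cloning rate $Hd/n$ and the return time $K$. So returning reduces the horizon dependence for every class of finite dimension, but removes it only when the star number is finite. No class has an intermediate rate such as $\log H$ or $H^{2/3}$ once $n$ is large enough.

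### 4.2 Learning by Tracking a Validated Demonstration

The agent selects one demonstration as its *guide*. It runs a cloned policy and returns to the matching step of the guide, either periodically or when it enters an *alarm set*.

> **Algorithm 1: Tracking**
>
> **Require:** guide $(s_t,a_t)_{t\le H}$, policy $\hat\pi$, period $L\in[H]$, alarm set $B\subseteq\mathcal S$
>
> For $t=1,\dots,H$, until the episode ends:
> 1. Observe the current state $x_t$ and play $\hat\pi(x_t)$.
> 2. If $t<H$, and either $L$ divides $t$ or $x_t\in B$, run the return routine for $(s_t,a_t)$.

The counter $t$ does not advance during a return.

For each $i$, we compute a policy $\hat\pi_i$ and an alarm set $B_i$ without using $\tau_i$. Call $\tau_i$ *validated* if it avoids $B_i$ and $\hat\pi_i$ reproduces all its actions. The agent picks a validated index $i$ uniformly (any index if there is none) and tracks $\tau_i$ with $\hat\pi_i$ and $B_i$. We use two versions.

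**Alarms.** Let $\hat\pi_i\in\Pi$ be consistent with the other $n-1$ demonstrations. Let $B_i$ contain the states at which two such policies disagree. Set $L=H$.

**Checkpoints.** For $S\subseteq[n]$, let $f_S\in\Pi$ be the output of a fixed deterministic BC rule that fits $\{\tau_j:j\in S\}$ exactly. Draw $Q=\lceil144\ln(nH)\rceil$ independent uniform subsets $S_1,\dots,S_Q$. Let $\hat\pi_i$ be the plurality vote of those $f_{S_q}$ with $i\notin S_q$, with a fixed rule for ties. Set $B_i=\emptyset$.

**Theorem 4.4.** *In the setting of Section 3, Algorithm 1 achieves the following expected gaps, using only $\mathcal D_e$ and the return routine.*

*(a) With alarms and $n>\mathfrak s$: at most $5K\mathfrak s/(n-\mathfrak s)$.*

*(b) With checkpoints, a suitable period, $d\ge1$ and $n\ge82d$: at most $\min\{85Hd/n,\ 38\sqrt{KHd/n}\}$.*

*(c) For finite $\Pi$ and every $n\ge1$, with a uniformly random guide and a policy redrawn at each checkpoint: at most $\min\{H\ln|\Pi|/n,\ 4\sqrt{KH\ln|\Pi|/n}\}$.*

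*Sketch of proof.* Optimality of the expert makes each return cost at most $2K$. A mistake costs at most the time until the next return.

For (a), the agent and the guide evolve as independent copies after each return. The agent reaches the alarm set strictly first with probability at most $1/2$, which bounds the number of alarms by a geometric series.

For (b), the agent's chance of erring in a block equals the conditional chance that the guide would have exposed an error in that block. Summed along a validated guide, these chances total $O(d/n)$ on average. The gap is thus $O(KH/L+Ld/n)$, and we optimize $L$. See Appendix A.2. ∎

**Remark 4.5.** Part (c) gives a per-step loss that vanishes as $H\to\infty$ from a *single* demonstration. The same analysis applies without realizability. If a fixed policy has average per-step error $\eta$ on the expert's distribution, then tracking one fresh demonstration gives a gap of at most $4H\sqrt{K\eta}$ (Lemma A.3). The classical bound for running that policy alone is $H^2\eta$.

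### 4.3 Learning the Return Routine from Diverse Data

In finite MDPs, a standard simulation argument yields the routine from a diverse dataset $\mathcal D_b$, collected by any behavior policy independently of $\mathcal D_e$.

**Proposition 4.6.** *Let $\mathcal S$ and $\mathcal A$ be finite and $D\ge1$ an integer. Suppose that every expert state can be reached from every state in at most $D$ expected steps, using only pairs from a set $\Omega\subseteq\mathcal S\times\mathcal A$. Let $m=\lceil128D^2(|\mathcal S|+\ln(|\mathcal S||\mathcal A|/\delta))\rceil$. One can compute a routine from $\mathcal D_b$ with the following guarantee. Outside an event of probability $\delta$, it is an $(8D+1)$-return routine whenever $\mathcal D_b$ contains $m$ transitions from each pair in $\Omega$.*

The proof is in Appendix A.3. The diverse data only has to cover routes to the expert's states. The number of states enters only the amount of diverse data required, and the exceptional event adds at most $\delta H$ to the gap.

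## 5. Limits of Diverse Demonstrations

This section answers three questions: **1)** Can any method beat tracking, given the exact dynamics? **2)** Is it enough to return to the expert's state distribution? **3)** Is the requirement $n\gtrsim d$ necessary?

**Optimality of tracking.** For $N\ge2$, a *$(k,N)$-star* in $\Pi$ consists of points $z_0$ and $z_{g,j}$ for $(g,j)\in[k]\times[N]$, actions $y_{g,j}\ne y'_{g,j}$, and policies $\pi_\theta\in\Pi$ for $\theta\in[N]^k$. We require that all $\pi_\theta$ agree at $z_0$, and that

$$\pi_\theta(z_{g,j})=\begin{cases}y'_{g,j},&j=\theta_g,\\ y_{g,j},&j\ne\theta_g.\end{cases}$$

**Theorem 5.1.** *If $\Pi$ contains a $(k,N)$-star, then for all $n$, $H$ and $K\ge2$,*

$$\mathrm{Gap}\ge\frac1{192}\min\Big\{H,\ \frac{Hk}{n},\ \sqrt{\frac{KHk}{n}},\ \frac{KkN}{n}\Big\}.$$

*Sketch of proof.* The state is a point of the star and is redrawn occasionally, so most points are absent from the data. At an unseen point the agent can stay and risk erring until the next redraw, or spend about $K$ steps leaving. We tune the redraw rate so that both choices are equally costly. See Appendix A.4. ∎

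The hard MDP has one extra navigation action per state. Appendix A.4 also shows that two extra actions suffice, at the cost of a logarithmic factor in the return time.

**Returning to the distribution.** One might expect exact samples from the expert's state distribution to be at least as useful as returns to finitely many demonstrations. The next result shows otherwise.

**Theorem 5.2.** *Let $\mathfrak s=\infty$ and $\ell=\lceil8\ln(3H)\rceil$. For all $n$ and $H$, there is a family of MDPs with common, known dynamics and optimal experts in $\Pi$ such that:*

- *the expert's state distribution is $\mu$ at every step;*
- *one action draws the next state from $\mu$, wherever it is played;*
- *every learner has expected gap at least $\lfloor H/\ell\rfloor/(16n)$ on some member of the family.*

No fast routine in the sense of Definition 3.1 is assumed here. A demonstrated state comes with evidence that the cloned policy works from it, whereas a fresh sample does not. This supports the choice of Yue et al. (2024) to aim at the *given* expert states. See Appendix A.6.

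**Number of demonstrations.** For infinite classes, the threshold on $n$ in Theorem 4.4(b) cannot be improved beyond its constant.

**Proposition 5.3.** *For every $n$ there is a two-action class with $d\le30n$ for which $\mathrm{Gap}\ge H/8$ for all $H$ and $K\ge2$.*

Thus the worst gap among classes of dimension $d$ falls from order $H$ to order $\sqrt{KH}$ (for $H\ge K$) within a constant-factor range of $n$. See Appendix A.7.

## 6. Conclusion and Future Work

For optimal deterministic experts with finitely many actions, we have classified how much error compounding can be removed by returning to demonstrations. With enough demonstrations, the gap is bounded for finite star number and of order $\sqrt H$ for all other classes of finite dimension. Full knowledge of the dynamics cannot improve these orders.

The results have limitations. They are worst-case over MDPs, the agent uses memory, and the routine must steer to a chosen step. For a general class in the middle case, our bounds differ by a factor of order $\sqrt d$. Closing this factor class by class, and treating stochastic experts, are natural next steps.

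## References

- Altabaa, A., Lafferty, J., and Montasser, O. Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597, 2026.
- Ben-David, S., Cesa-Bianchi, N., Haussler, D., and Long, P. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *JCSS*, 1995.
- Brantley, K., Sun, W., and Henaff, M. Disagreement-regularized imitation learning. *ICLR*, 2020.
- Chang, J., Uehara, M., Sreenivas, D., Kidambi, R., and Sun, W. Mitigating covariate shift in imitation learning via offline data with partial coverage. *NeurIPS*, 2021.
- Cideron, G., et al. Get back here: Robust imitation by return-to-distribution planning. arXiv:2305.01400, 2023.
- El-Yaniv, R. and Wiener, Y. On the foundations of noise-free selective classification. *JMLR*, 2010.
- Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.
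- Goel, S., Pei, J., and Wang, J. Learning when to stop: Selective imitation learning under arbitrary dynamics shift. arXiv:2605.09183, 2026.
- Hanneke, S. and Yang, L. Minimax analysis of active learning. *JMLR*, 2015.
- Hanneke, S., Mehalel, I., and Moran, S. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
- Li, Z. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
- Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- Luo, Y., Xu, H., and Ma, T. Learning self-correctable policies and value functions from demonstrations with negative sampling. *ICLR*, 2020.
- Montasser, O. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- Park, J. and Yang, L. Model-based offline imitation learning with non-expert data. arXiv:2206.05521, 2022.
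- Rajaraman, N., Yang, L., Jiao, J., and Ramchandran, K. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.
- Rajaraman, N., Han, Y., Yang, L., Ramchandran, K., and Jiao, J. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021.
- Ross, S. and Bagnell, J. A. Efficient reductions for imitation learning. *AISTATS*, 2010.
- Ross, S., Gordon, G., and Bagnell, J. A. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
- Sauer, N. On the density of families of sets. *J. Combinatorial Theory A*, 1972.
- Young, J. W. A first order approximation to the optimum checkpoint interval. *Communications of the ACM*, 1974.
- Yue, S., Liu, J., Hua, X., Ren, J., Lin, S., Zhang, J., and Zhang, Y. How to leverage diverse demonstrations in offline imitation learning. *ICML*, 2024.

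## A. Detailed Proofs

Besides Hoeffding's inequality, we use two known facts.

- A family of subsets of $[m]$ with VC dimension at most $d$, where $1\le d\le m$, has at most $(em/d)^d$ members (Sauer, 1972).
- If $\mathcal A_0$ is finite and the graph dimension is infinite, then so is the Natarajan dimension (Ben-David et al., 1995). That is, for every $m$ there are $m$ points, each with two distinct actions, on which $\Pi$ realizes all $2^m$ choices.

### A.1 The Cost of Tracking

Call $(s,a)$ *feasible at $t$* if the expert plays it at step $t$ with positive probability. Let $W_t(s,a)$ be the expert's expected reward over $H-t$ steps started from $T(\cdot|s,a)$. Let $w_t$ be the supremum of $W_t$ over the pairs feasible at $t$. In particular, $w_H=0$.

**Lemma A.1.** *For $t<H$, we have $w_t\le w_{t+1}+1$, and $W_t(s,a)\ge w_t-K$ for every $(s,a)$ feasible at $t$.*

*Proof.* The first claim follows from the Bellman equation, since the expert's next pair after a feasible pair is feasible.

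For the second, let $(s',a')$ also be feasible at $t$. Modify $\pi_e$ only on the event that its pair at step $t$ is $(s,a)$. On that event, run the routine for $(s',a')$ after step $t$, and then resume $\pi_e$. The $H-t$ steps following the routine have expected reward $W_t(s',a')$. In expectation, at most $K$ of them fall outside the episode. The event has positive probability, so optimality of $\pi_e$ gives $W_t(s,a)\ge W_t(s',a')-K$. ∎

For the analysis, let Algorithm 1 complete all $H$ iterations even after the episode ends. We call these iterations *tracked steps*. The returns divide them into *segments*. A *mistake* is a tracked step whose action differs from $\pi_e(x_t)$. Let $J$ be the number of returns. Let $F$ be the number of tracked steps that occur at or after a mistake in the same segment.

**Lemma A.2.** *For any expert trajectory as guide, the gap of Algorithm 1 is at most $2K\,\mathbb E[J]+\mathbb E[F]$. The policy $\hat\pi$ may depend on $t$.*

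*Proof.* Consider a segment with steps $t_0+1,\dots,t_1$, and condition on the history through tracked step $t_0$. Its first state has law $T(\cdot|s_{t_0},a_{t_0})$, or $\mu$ if $t_0=0$. Put $\bar W_{t_0}=W_{t_0}(s_{t_0},a_{t_0})$ and $\bar W_0=V^{\pi_e}$.

Let $u$ be the time of the segment's first mistake, or $t_1$ if there is none. This is a stopping time, and the states up to $x_u$ evolve as the expert's do. Optional stopping gives

$$\bar W_{t_0}=\mathbb E\Big[\sum_{t_0<t\le u}R(x_t,\pi_e(x_t))+W_u(x_u,\pi_e(x_u))\Big].$$

The last pair is feasible at $u$, so the last term is at most $w_u\le w_{t_1}+(t_1-u)$. The agent collects every reward in the sum, except the one at $u$ if that step is a mistake. Hence

$$\bar W_{t_0}\le\mathbb E\big[\text{segment reward}+\text{segment's contribution to }F+w_{t_1}\big].$$

Sum over segments. The last segment has $w_{t_1}=0$, and each return at a step $t$ leaves a term $w_t-\bar W_t\le K$. Therefore

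$$V^{\pi_e}\le\mathbb E[\text{reward of all tracked steps}]+\mathbb E[F]+K\,\mathbb E[J].$$

The number of tracked steps outside the episode is at most the total time spent returning. Its mean is at most $K\,\mathbb E[J]$. ∎

Now take $B=\emptyset$, so that the segments are fixed *blocks* of length at most $L$. For a policy $\pi$ and an expert trajectory $\tau$, define

$$p_j(\pi,\tau)\doteq\Pr\big(\pi\ne\pi_e\text{ at some state in block }j\text{ of }\tau\ \big|\ \text{the first }j-1\text{ blocks of }\tau\big).$$

An agent tracking $\tau$ starts block $j$ from the same conditional law as $\tau$, and it follows the expert until its first mistake. So $p_j(\pi,\tau)$ is also the probability that the agent makes a mistake in block $j$ when it uses $\pi$. Write $\Lambda(\pi,\tau)=\sum_jp_j(\pi,\tau)$.

**Lemma A.3.** *Let $B=\emptyset$. If the expected number of blocks with a mistake is at most $\varepsilon$ for every $L$, then a period depending only on $K,H,\varepsilon$ gives expected gap at most $\min\{H\varepsilon,4\sqrt{KH\varepsilon}\}$.*

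*Proof.* Lemma A.2 bounds the gap by

$$2K(\lceil H/L\rceil-1)+L\varepsilon.\tag{1}$$

For $L=H$ this equals $H\varepsilon$. For $\varepsilon>0$ and $L=\min\{H,\lceil\sqrt{2KH/\varepsilon}\rceil\}$, it is at most $2\sqrt{2KH\varepsilon}+\varepsilon$. This is at most $4\sqrt{KH\varepsilon}$ when $\varepsilon\le KH$. Otherwise the trivial bound $H$ suffices. ∎

A fixed policy with average per-step error $\eta$ has $\mathbb E[\Lambda]\le H\eta$, which gives the bound in Remark 4.5.

### A.2 Proof of Theorem 4.4

Let $G$ be the set of validated indices.

**Part (a).** We first show that $|G|\ge n-\mathfrak s$. Outside $B_i$, the policy $\hat\pi_i$ agrees with $\pi_e$, so $i\notin G$ exactly when $\tau_i$ meets $B_i$. For each such $i$, choose a state $v_i$ of $\tau_i$ and a policy $\pi_i\in\Pi$ that fits all other demonstrations and has $\pi_i(v_i)\ne\pi_e(v_i)$. These form a star with center $\pi_e$, so there are at most $\mathfrak s$ of them.

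Fix $i$ and condition on the other demonstrations, which fixes $B_i$. Let $q=\Pr(i\notin G)$ under this conditioning. Run the agent with guide $\tau_i$, whether or not it is validated, and let $Y_i$ count the tracked steps with $x_t\in B_i$. Let $E_k$ be the event that there is a $k$-th such step, at time $t_k$, and that $\tau_i$ avoids $B_i$ through step $t_k$.

Until its first alarm the agent behaves as the expert, so $\Pr(E_1)\le q$. The agent's first $t$ tracked steps depend on the guide only through the guide's first $t$ steps. Condition on both histories through $t_k<H$, on the event $E_k$. The guide and the agent then continue as independent copies of the expert's chain from $T(\cdot|s_{t_k},a_{t_k})$, each until it meets $B_i$. The event $E_{k+1}$ requires the agent to meet $B_i$ strictly first. By symmetry, this has probability at most $1/2$. Hence

$$\mathbb E[\mathbf 1\{i\in G\}Y_i]\le\sum_{k\ge1}\Pr(E_k)\le2q.$$

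Removing the conditioning, the expected number of alarms with the selected guide is at most

$$\frac1{n-\mathfrak s}\sum_i\mathbb E[\mathbf 1\{i\in G\}Y_i]\le\frac{2\,\mathbb E[n-|G|]}{n-\mathfrak s}\le\frac{2\mathfrak s}{n-\mathfrak s}.$$

Every return follows an alarm. Every mistake is an alarm and ends its segment. So both $J$ and $F$ are at most the number of alarms. Lemma A.2 and $2(2K+1)\le5K$ finish the proof.

**Part (b).** We use the following form of the leave-one-out bound for bagging (cf. Montasser, 2026; Altabaa et al., 2026), and include a short proof.

**Lemma A.4.** *For any expert dataset, $|G|\ge n-41d$ with probability at least $1-1/(nH)$ over $S_1,\dots,S_Q$.*

*Proof.* Let $S$ be a uniform subset of $[n]$. Call $i$ *hard* if some state $v_i$ of $\tau_i$ satisfies

$$\Pr\big(f_S(v_i)\ne\pi_e(v_i)\ \big|\ i\notin S\big)\ge1/3.$$

Let $m$ be the number of hard indices, and let $X$ be the set of hard $i$ with $f_S(v_i)\ne\pi_e(v_i)$. Then $\mathbb E|X|\ge m/6$.

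Since $X$ is disjoint from $S$, we have $\Pr(X=I)\le2^{-|I|}$ for each set $I$. The entropy of $X$ in bits is therefore at least $\mathbb E|X|$. The possible values of $X$ form a family of VC dimension at most $d$. If $m\ge d$, Sauer's lemma gives $m/6\le d\log_2(em/d)$, which forces $m<41d$.

Now let $i$ not be hard, and let $v$ be a state of $\tau_i$. Give $S_q$ the score $0$ if it contains $i$. Otherwise give it $+1$ if $f_{S_q}(v)=\pi_e(v)$, and $-1$ if not. The scores are independent with mean at least $1/6$. By Hoeffding's inequality, their sum is positive except with probability $e^{-Q/72}\le(nH)^{-2}$. A positive sum makes the vote correct at $v$. A union bound over at most $nH$ pairs $(i,v)$ completes the proof. ∎

Fix $i$ and condition on the subsets and the other demonstrations. This fixes $\hat\pi_i$ and leaves $\tau_i$ a fresh expert trajectory. Let $C_j$ be the event that $\hat\pi_i$ is correct on the first $j-1$ blocks of $\tau_i$. Since $\{i\in G\}\subseteq C_j$,

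$$\mathbb E[\mathbf 1\{i\in G\}\Lambda(\hat\pi_i,\tau_i)]\le\sum_j\mathbb E[\mathbf 1_{C_j}\,p_j(\hat\pi_i,\tau_i)]=\Pr(i\notin G).$$

The equality holds because the $j$-th term is the probability that the first error on $\tau_i$ lies in block $j$.

Let $\mathcal E=\{|G|\ge n-41d\}$. On $\mathcal E$ we have $|G|\ge n/2$. Lemma A.4 also gives $\mathbb E[n-|G|]\le41d+1\le42d$. For the selected index $i^*$,

$$\mathbb E[\mathbf 1_{\mathcal E}\,\Lambda(\hat\pi_{i^*},\tau_{i^*})]\le\frac2n\,\mathbb E[n-|G|]\le\frac{84d}{n}.$$

So $\mathcal E$ contributes at most (1) to the expected gap, with $\varepsilon=84d/n\le KH$. Its complement contributes at most $H/(nH)=1/n$. Choosing $L$ as in Lemma A.3, and using $4\sqrt{84}+1<38$, gives the claim.

**Part (c).** List all blocks of all demonstrations, ordered by demonstration and then by time. Let $\Pi_{i,j}$ contain the policies consistent with every block listed before block $j$ of $\tau_i$. Let $\Pi_{i,j}^+$ contain those also consistent with that block.

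The agent picks $i$ uniformly from $[n]$ and uses a uniform member of $\Pi_{i,j}$ in block $j$. By the definition of $p_j$, its probability of a mistake in that block is $\mathbb E[1-|\Pi^+_{i,j}|/|\Pi_{i,j}|]$. Since $\pi_e$ is never eliminated,

$$\sum_{i,j}\Big(1-\frac{|\Pi^+_{i,j}|}{|\Pi_{i,j}|}\Big)\le\sum_{i,j}\ln\frac{|\Pi_{i,j}|}{|\Pi^+_{i,j}|}\le\ln|\Pi|.$$

Apply Lemma A.3 with $\varepsilon=\ln|\Pi|/n$. ∎

### A.3 Proof of Proposition 4.6

Draw in advance an i.i.d. list of successors for each pair, and let $\mathcal D_b$ read these lists in order. Consider the empirical law of the first $m$ successors of a pair. By Hoeffding's inequality and a union bound over subsets of $\mathcal S$, its total variation error exceeds $1/(16D)$ with probability at most

$$2^{|\mathcal S|}e^{-m/(128D^2)}\le\delta/(|\mathcal S||\mathcal A|).$$

Assume that this happens for no pair.

Call a pair *known* if it has $m$ observed transitions, and suppose all pairs of $\Omega$ are known. An *attempt* succeeds if it reaches the target $s$ within $2D$ steps using only known pairs. By Markov's inequality, from each state some policy succeeds with probability at least $1/2$. By coupling, the success probabilities of any policy in the true and empirical models differ by at most $2D/(16D)=1/8$.

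The empirically best policy therefore succeeds with true probability at least $1/4$ from every state. Repeated attempts reach $s$ in at most $8D$ expected steps, after which the routine plays $a$. ∎

### A.4 Proof of Theorem 5.1

**Construction.** Put $M=kN$, $D=K-1$, and

$$\beta=\min\Big\{1,\frac{M}{12n}\Big\},\qquad p=\min\Big\{1,\frac{M}{12n\beta H}\Big\}.$$

The states are $0$ and the pairs $(g,j)$, with features $z_0$ and $z_{g,j}$. The law $\mu$ gives mass $\beta/M$ to each pair and the rest to $0$.

An action in $\mathcal A_0$ redraws the state from $\mu$ with probability $p$, and otherwise leaves it unchanged. For each state $c$ there is also a navigation action. It moves to $c$ with probability $1/D$, and otherwise leaves the state unchanged. Navigating to $s$ and then playing $a$ is a $K$-return routine.

Draw $\theta$ uniformly from $[N]^k$. The reward is $1$ for playing $\pi_\theta$'s action and $0$ otherwise, so $\pi_\theta$ is optimal. The dynamics, the routine and the law of the demonstrated states do not depend on $\theta$.

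**Unresolved states.** Call $(g,j)$ *open* if three conditions hold: it is absent from the data, some other state of group $g$ is absent, and $(g,\theta_g)$ is absent. The set $U$ of open states is determined by the data.

If group $g$ has an open state, the posterior of $\theta_g$ is uniform over the group's absent states, whose number is between $2$ and $N$. Hence any action at an open state is wrong with posterior probability at least $1/N$.

A fixed pair appears in the data with probability at most $n(1+pH)\beta/M\le1/6$. By independence, the same holds for $(g,\theta_g)$. Each pair is thus open with probability at least $1/2$, and $\mathbb E[\mu(U)]\ge\beta/2$.

**The cost of avoiding them.** Condition on the data. The learner's run is then independent of $\theta$. Let $m_t$ be the probability that its state at step $t$ is open, $\nu_t$ the probability that it navigates at step $t$, and $\Gamma$ its expected gap.

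Navigation loses $1$, and any other action at an open state loses at least $1/N$. Hence $\Gamma\ge\sum_t\nu_t$, and also $\Gamma\ge\sum_t[(m_t-\nu_t)/N+\nu_t]$. As $N\ge2$,

$$\Gamma\ge\sum_t\nu_t,\qquad N\Gamma\ge\sum_t(m_t+\nu_t).\tag{2}$$

From a state $s$, an action in $\mathcal A_0$ leads to $U$ with probability $(1-p)\mathbf 1\{s\in U\}+p\mu(U)$. A navigation action leads to $U$ with probability at least $\mathbf 1\{s\in U\}-1/D$. Therefore

$$m_{t+1}\ge(1-p)m_t+p\mu(U)-(p+1/D)\nu_t,\qquad m_1=\mu(U).$$

Unrolling and summing gives

$$\sum_t(\mu(U)-m_t)\le\Big(1+\frac1{pD}\Big)\sum_t\nu_t.$$

With (2), this yields $H\mu(U)\le(N+1/(pD))\,\Gamma$. Averaging over the data and using $D\ge K/2$,

$$\mathbb E[\Gamma]\ge\frac{\beta H}{4}\min\Big\{\frac1N,\,pD\Big\}\ge\frac1{96}\min\Big\{\frac HN,\frac{Hk}n,\frac{KkN}{n}\Big\}.\tag{3}$$

**Choosing the size.** A $(k,N)$-star contains a $(k,N')$-star whenever $2\le N'\le N$. Let $N^*=\sqrt{nH/(Kk)}$, so that $H/N^*=KkN^*/n=\sqrt{KHk/n}$. Take $N'=\min\{N,\max\{2,\lfloor N^*\rfloor\}\}$. Then

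$$\frac H{N'}\ge\min\Big\{\frac H2,\sqrt{\frac{KHk}n}\Big\},\qquad\frac{KkN'}n\ge\min\Big\{\frac{KkN}n,\frac12\sqrt{\frac{KHk}n}\Big\}.$$

Applying (3) with $N'$ proves the theorem. ∎

To use only two navigation actions, number the states $0,\dots,M$. Let action $b\in\{0,1\}$ move $c$ to $2c+b \bmod (M+1)$ with probability $1/D$, and otherwise stay. The argument is unchanged, and the return time becomes $1+D\lceil\log_2(M+1)\rceil$.

### A.5 Proofs of Theorem 4.1 and Corollary 4.2

The cases are exclusive and exhaustive because $d\le\mathfrak s$. The upper bounds follow from Theorem 4.4(a), Theorem 4.4(b) and the trivial bound $H$.

For the lower bounds, a star on $N+1$ points gives a $(1,N)$-star, with its last point as $z_0$. We apply Theorem 5.1 as follows.

- In case 1, take $k=1$ and $N=\mathfrak s-1$. For $H\ge K\mathfrak s$ and $n\ge\mathfrak s$, the minimum equals $K(\mathfrak s-1)/n\ge2K\mathfrak s/(3n)$.
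- In case 2, take $k=1$ and $N$ arbitrarily large. For $H\ge Kn$, the minimum equals $\sqrt{KH/n}$.
- In case 3, infinite Natarajan dimension gives a $(k,2)$-star for every $k$. For $k=nH$, the minimum equals $H$.

Linear policies on $\mathbb R^d$ have VC dimension $d$, so Theorem 4.4(b) gives the upper bound in the corollary.

For the lower bound, form $k=\lfloor d/3\rfloor$ disjoint triples of coordinates. Let $z_0=0$, and let $z_{g,j}$ equal $(1,j,j^2)$ on triple $g$ and zero elsewhere. For each $\theta$, choose $w$ so that

$$\langle w,z_{g,j}\rangle=\tfrac12-(j-\theta_g)^2.$$

This is a $(k,N)$-star for every $N$, and Theorem 5.1 applies. ∎

### A.6 Proof of Theorem 5.2

Take a $(1,N)$-star with $N=4n\ell$, and write $z_j$ for $z_{1,j}$. The states are the tuples $(j_1,\dots,j_\ell)\in[N]^\ell$, with feature $z_{j_1}$, and $\mu$ is uniform. Every action in $\mathcal A_0$ rotates the tuple by one position. One extra action draws a fresh uniform tuple.

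Draw $\theta$ uniformly from $[N]$, and give reward $1$ exactly for playing $\pi_\theta$'s action. Then $\pi_\theta$ is optimal, and its state is uniform at every step.

The data shows at most $n\ell=N/4$ indices, and these are independent of $\theta$. So $\theta$ is unseen with probability at least $3/4$. Condition on such a dataset. Then $\theta$ is uniform over the unseen indices and independent of the learner's run. Each step at an unseen index therefore loses at least $1/N$ in expectation.

Draw in advance the at most $H$ independent tuples that the learner will use. By Hoeffding's inequality, each has fewer than $\ell/2$ unseen entries with probability at most $e^{-\ell/8}\le1/(3H)$. With probability at least $2/3$, all of them have at least $\ell/2$ unseen entries.

On that event, consider $\lfloor H/\ell\rfloor$ disjoint windows of $\ell$ steps. A window containing the extra action loses at least $1$. Any other window passes through every entry of one tuple, and loses at least $\ell/(2N)=1/(8n)$. The expected gap is therefore at least

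$$\frac34\cdot\frac23\cdot\frac{\lfloor H/\ell\rfloor}{8n}=\frac{\lfloor H/\ell\rfloor}{16n}.\qquad∎$$

### A.7 Proof of Proposition 5.3

**The class.** Let $m=4n+1$. A feature is a tuple $(j,k,u_0,u_1,\omega)$ with distinct $j,k\in[m]$, thresholds $u_0,u_1\in[0,1]$ and a bit $\omega$. For $b\in\{0,1\}$ and $w\in[0,1)^m$, define

$$\pi_{b,w}(j,k,u_0,u_1,\omega)=\mathbf 1\{(w_j-w_k)\bmod1\ge u_b\}\oplus b\omega.$$

For fixed $b$, each label is determined by three affine inequalities in $w$. As $w$ ranges over $\mathbb R^m$, the truth patterns of affine inequalities form a family of VC dimension at most $m$. By Sauer's lemma, $6m$ features admit at most $2(18e)^m<2^{6m}$ labelings. Hence $d<6m\le30n$.

**The MDP.** A state is $(j,k,\sigma,\omega)$, where $\sigma=((\omega_i,a_i))_{i\le h}$ is a finite list of pairs of bits. Its feature has thresholds

$$u_b=\sum_{i\le h}(a_i\oplus b\omega_i)2^{-i}+2^{-h-1},\qquad b\in\{0,1\}.$$

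Initially $(j,k)$ is uniform and $\sigma$ is empty. An action $a\in\{0,1\}$ appends $(\omega,a)$ to $\sigma$. For every triple $(j,k,\sigma)$, a navigation action moves to that triple. At every step, $\omega$ is a fresh fair bit. The resultant law of any pair can thus be produced in one step.

Draw $(b,w)$ uniformly, and give reward $1$ exactly for playing $\pi_{b,w}$'s action.

**The data hides $b$.** By induction, the expert's action at step $t$ is the $t$-th binary digit of $(w_j-w_k)\bmod1$, XORed with $b\omega_t$.

View the $n$ demonstrated pairs $\{j,k\}$ as edges of a multigraph on $[m]$. The expected number of cycles of length $r\ge2$ is at most $(2n/(m-1))^r=2^{-r}$. So the graph is a forest with probability at least $1/2$.

On a forest, removing leaves one at a time shows that the $n$ differences modulo $1$ are independent and uniform. All demonstrated actions are then independent fair bits, whatever $b$ and the $\omega_t$ are. The posterior of $b$ is therefore uniform.

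**The loss.** Condition on such data, and fix the learner's random seed. At any step, condition also on its earlier run and on the current state apart from $\omega$. The bit $b$ remains uniform, since the dynamics do not depend on it.

Let $a(0)$ and $a(1)$ be the learner's actions for the two values of $\omega$. The two correct actions are equal if $b=0$ and different if $b=1$. So for at least one value of $b$, one of $a(0),a(1)$ is wrong, whatever $w$ is. Each step thus loses at least $1/4$ in expectation, and the expected gap is at least $H/8$. ∎
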